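# A Short Proof of the Semilocal Convergence of a Third-Order Newton-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout proved an affine invariant form of a theorem of Wu and Zhao on the semilocal convergence of the trapezoidal Newton method in Banach spaces. The theorem concerns operators with a bounded, Lipschitz continuous second derivative on a convex set, under a Kantorovich-type condition at the starting point. We give a short, self-contained proof. The new residual is split into two terms: the error of the trapezoidal rule on the Newton step, and a first-order remainder on the correction step. The argument also weakens the hypothesis $M+5N/(3M)\le K$ on the derivative bounds to $M^2+N/3\le K^2$. The error estimate fails if $1/3$ is replaced by a smaller constant.

*Mathematics Subject Classification.* 65J15, 49M15.

*Key words and phrases.* Newton-type method, Banach space, majorizing sequence, trapezoidal rule, semilocal convergence.

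## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet differentiable. We consider the iterative solution of

$$F(x)=0. \tag{1.1}$$

Boundary value problems, integral equations and equilibrium problems all lead to such equations, and usually no solution is known in advance. A semilocal theorem deduces the existence of a solution, and the convergence of the iteration to it, from data at the starting point and bounds on derivatives.

Weerakoon and Fernando [9] obtained a third-order variant of Newton's method from the trapezoidal rule, and Frontini and Sormani [5] treated other quadrature rules. In a Banach space, the trapezoidal Newton-type method (NTM) starts from $x_0\in\mathcal D$ and reads

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n).$$

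Wu and Zhao [10] proved a semilocal theorem for (NTM); our account of their work follows [1]. Argyros and Hilout [1, Theorem 2.1] gave the affine invariant version. There $\eta$ bounds the first Newton step, and $M$ and $N$ are a bound and a Lipschitz constant for $F'(x_0)^{-1}F''$. Besides a condition on the domain, they assume

$$M\Big(1+\frac{5N}{3M^2}\Big)\le K,\qquad M\ne0,\qquad K\eta\le\frac12. \tag{1.2}$$

These are the only earlier proofs known to us. The one in [1] is an induction on six statements. It expands $F(x_{n+1})$ into four integrals of $F''$, recombines two of them, and absorbs the resulting cubic term by a separate inequality for the majorizing sequence. The expansion, that inequality and the explicit error formula are all quoted from earlier work.

The proof given here needs neither the expansion nor the separate inequality. With $A=\frac12(F'(x_n)+F'(y_n))$, the definition of $x_{n+1}$ says that

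$$F(x_{n+1})=\big[F(y_n)-F(x_n)-A(y_n-x_n)\big]+\big[F(x_{n+1})-F(y_n)-A(x_{n+1}-y_n)\big].$$

The two brackets turn out to be bounded by $N/3$ and $M^2$ times *the same quantity*, and the scalar majorant is exactly $K^2$ times that quantity. This closes the induction.

The surrounding framework is classical. The quadratic majorant is due to Kantorovich [7]. The normalization $F'(x_0)=I$ and the induction on the residual follow the treatment of Newton's method by Ferreira and Svaiter [4]. Tracking the ratio of the distances to the two roots of the majorant is a standard device; see [6] and [4, Appendix] for Newton's method, and [10] for (NTM). On a quadratic polynomial (NTM) coincides with Halley's method, for which theorems of this type appear in [2, 3]. As we recall, conditions of the shape $M^2+cN\le K^2$ already occur in that literature.

Section 2 contains the theorem and its proof, followed by a comparison with [1] and two examples. The second analysis in [1, Section 3], which has different hypotheses, is not considered.

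## 2. Semilocal Convergence Analysis for (NTM)

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Given $\eta\ge0$ and $K>0$ with $h=K\eta\le\frac12$, set

$$f(t)=\frac K2t^2-t+\eta,\qquad t^\star=\frac{1-\sqrt{1-2h}}{K},\qquad t^{\star\star}=\frac{1+\sqrt{1-2h}}{K},\qquad \theta=\frac{t^\star}{t^{\star\star}}.$$

Thus $t^\star$ and $t^{\star\star}$ are the roots of $f$. Applying (NTM) to $f$ gives the scalar sequences

$$t_0=0,\qquad s_n=t_n-\frac{f(t_n)}{f'(t_n)},\qquad t_{n+1}=t_n-\frac{2f(t_n)}{f'(t_n)+f'(s_n)}.$$

**Theorem 2.1.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be twice Fréchet differentiable on the convex set $\mathcal D$. Suppose that $x_0\in\mathcal D$ and the constants $\eta,M,N\ge0$, $K>0$ satisfy, for all $x,y\in\mathcal D$,*

$$F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{2.1}$$

$$\|F'(x_0)^{-1}F''(x)\|\le M,\qquad \|F'(x_0)^{-1}(F''(x)-F''(y))\|\le N\|x-y\|, \tag{2.2}$$

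$$M^2+\frac N3\le K^2,\qquad h=K\eta\le\frac12, \tag{2.3}$$

$$\overline U(y_0,t^\star-\eta)\subseteq\mathcal D. \tag{2.4}$$

*Then the sequences $\{x_n\}$, $\{y_n\}$ of (NTM) are well defined, lie in $\overline U(x_0,t^\star)\cap\mathcal D$, and converge to a solution $x^\star$ of (1.1) in that set. Equation (1.1) has no other solution in $U(x_0,t^{\star\star})\cap\mathcal D$. For all $n\ge0$,*

$$\|x_n-x^\star\|\le t^\star-t_n=\begin{cases}\dfrac{(1-\theta^2)\,\eta}{1-\theta^{3^n}}\,\theta^{3^n-1}, & h<\frac12,\\[2ex] \dfrac{2\eta}{3^n}, & h=\frac12.\end{cases} \tag{2.5}$$

*Proof.* **Step 1: the scalar sequences.** For a given $n$, put

$$a=t^\star-t_n,\quad b=t^{\star\star}-t_n,\quad \sigma=s_n-t_n,\quad \delta=t_{n+1}-t_n,$$

$$p=1-Kt_n,\qquad q=1-\tfrac K2(t_n+s_n)=p-\tfrac K2\sigma .$$

The recurrences say that $f(t_n)=p\sigma=q\delta$.

Suppose that $t_n\ge0$, $a\ge0$ and $b>0$, as is the case for $n=0$. Since $f(t_n)=\frac K2ab$ and $p=\frac K2(a+b)$, we find, with $Q=a^2+ab+b^2$,

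$$\sigma=\frac{ab}{a+b},\qquad q=\frac{KQ}{2(a+b)},\qquad \delta=\frac{ab(a+b)}{Q}.$$

Therefore

$$t^\star-t_{n+1}=\frac{a^3}{Q},\qquad t^{\star\star}-t_{n+1}=\frac{b^3}{Q}. \tag{2.6}$$

So the supposition passes to $n+1$. For all $n$ we then have $0<q\le p\le1$ and $t_n\le s_n\le t_{n+1}\le t^\star$.

From $q(\delta-\sigma)=(p-q)\sigma$ and $f(t_{n+1})=q\delta-p\delta+\frac K2\delta^2$ we obtain

$$\delta-\sigma=\frac{K\sigma^2}{2q},\qquad f(t_{n+1})=\frac K2\,\delta(\delta-\sigma)=K^2\,\frac{\sigma^2\delta}{4q}. \tag{2.7}$$

If $h=\frac12$, then $t^\star=2\eta$ and $a=b$, so (2.6) divides $a$ by $3$ at each step. If $h<\frac12$, then (2.6) cubes $a/b$ at each step. Hence $a/b=\theta^{3^n}$, while $b-a=t^{\star\star}-t^\star$, and so

$$a=\frac{(t^{\star\star}-t^\star)\,\theta^{3^n}}{1-\theta^{3^n}}.$$

Here $(t^{\star\star}-t^\star)\theta=(1-\theta)t^\star=(1-\theta^2)\eta$, because $\eta=s_0=t^\star/(1+\theta)$. This proves the equality in (2.5), and $t_n\to t^\star$ in both cases.

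**Step 2: the trapezoidal rule.** Replacing $F$ by $G=F'(x_0)^{-1}F$ changes neither the iterates nor the solutions. We have $G'(x_0)=I$, and by (2.2) the derivative $G'$ is Lipschitz on $\mathcal D$ with constant $M\le K$.

For $x,x+u\in\mathcal D$, integration by parts gives

$$G(x+u)-G(x)-\tfrac12\big(G'(x)+G'(x+u)\big)u=\int_0^1\big(\tfrac12-r\big)\,G''(x+ru)(u,u)\,dr .$$

The weight $\frac12-r$ has integral zero, so we may subtract $G''(x+\frac12u)$ from $G''(x+ru)$. As $\int_0^1(\frac12-r)^2dr=\frac1{12}$, this yields

$$\big\|G(x+u)-G(x)-\tfrac12\big(G'(x)+G'(x+u)\big)u\big\|\le\frac N{12}\|u\|^3. \tag{2.8}$$

**Step 3: the induction.** We prove that the iterates exist and satisfy

$$\|G(x_n)\|\le f(t_n),\qquad \|y_n-x_n\|\le s_n-t_n,\qquad \|x_{n+1}-y_n\|\le t_{n+1}-s_n. \tag{2.9}$$

Pair the points $x_0,y_0,x_1,y_1,\dots$ with the numbers $t_0,s_0,t_1,s_1,\dots$. Once the last two bounds in (2.9) are known up to a point $w$ paired with $t$, the triangle inequality gives $\|w-x_0\|\le t$. From $y_0$ onwards it also gives $\|w-y_0\|\le t-\eta$, so $w\in\mathcal D$ by (2.4). Thus each new point lies in $\overline U(x_0,t^\star)\cap\mathcal D$ as soon as the step to it has been bounded.

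Assume the first bound in (2.9) for $n$ and the other two for all smaller indices. For $n=0$ this is (2.1). We use the Banach lemma in the following form: if $c>0$ and $\|I-B\|\le1-c$, then $B$ is invertible and $\|B^{-1}\|\le1/c$.

Since $\|I-G'(x_n)\|\le Kt_n=1-p$, the point $y_n$ exists, and $u=y_n-x_n$ satisfies

$$\|u\|\le f(t_n)/p=\sigma .$$

Likewise $A=\frac12(G'(x_n)+G'(y_n))$ satisfies $\|I-A\|\le\frac K2(t_n+s_n)=1-q$, so $x_{n+1}$ exists. Put $v=x_{n+1}-y_n$. From $A(u+v)=-G(x_n)=G'(x_n)u$ we get $Av=\frac12(G'(x_n)-G'(y_n))u$. By (2.7),

$$\|v\|\le\frac{M\sigma^2}{2q}\le\delta-\sigma. \tag{2.10}$$

The last two bounds in (2.9) therefore hold for $n$.

It remains to bound the new residual. Since $G(x_n)+A(u+v)=0$,

$$G(x_{n+1})=\big[G(y_n)-G(x_n)-Au\big]+\int_0^1\big(G'(y_n+rv)-A\big)v\,dr. \tag{2.11}$$

By (2.8), the bracket has norm at most $N\sigma^3/12$. In the integral, $G'(y_n)-A=\frac12(G'(y_n)-G'(x_n))$, so $\|G'(y_n+rv)-A\|\le M(r\|v\|+\frac12\|u\|)$. The integral thus has norm at most $\frac M2(\|u\|+\|v\|)\|v\|\le\frac M2\delta\|v\|$. Using (2.10), $q\sigma\le\delta$, (2.3) and (2.7), in this order,

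$$\|G(x_{n+1})\|\le\frac{N\sigma^3}{12}+\frac{M^2\sigma^2\delta}{4q}\le\Big(\frac N3+M^2\Big)\frac{\sigma^2\delta}{4q}\le f(t_{n+1}).$$

This completes the induction.

**Step 4: the limit.** By (2.9) and $t_n\to t^\star$, the sequence $x_0,y_0,x_1,y_1,\dots$ is Cauchy. Its limit $x^\star$ satisfies $\|x_n-x^\star\|\le t^\star-t_n$ and lies in $\overline U(y_0,t^\star-\eta)\subseteq\mathcal D$. Since $\|G(x_n)\|\le f(t_n)\to0$, we have $G(x^\star)=0$.

Finally, let $z\in U(x_0,t^{\star\star})\cap\mathcal D$ be a solution. Then

$$\|z-x^\star\|=\Big\|\int_0^1\big(I-G'(x^\star+r(z-x^\star))\big)(z-x^\star)\,dr\Big\|\le\frac K2\big(\|x^\star-x_0\|+\|z-x_0\|\big)\|z-x^\star\|.$$

The factor in front of $\|z-x^\star\|$ is smaller than $\frac K2(t^\star+t^{\star\star})=1$. Hence $z=x^\star$. $\square$

**Remark 2.2.** Condition (1.2) gives $K^2\ge M^2+\frac{10}3N$, and therefore (2.3). The other hypotheses of [1, Theorem 2.1] are (2.1), (2.2) and (2.4), and its function $f$ and its conclusions are those above. That theorem is thus contained in Theorem 2.1, which also allows $M=0$.

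The hypotheses of Wu and Zhao, as recorded in [1, Conditions 1.1], are covered as well: multiply their $M$, $N$ and $K$ by their bound $\alpha$ for $\|F'(x_0)^{-1}\|$.

**Remark 2.3.** When $h=\frac12$, the solution $x^\star$ may lie on the boundary of $U(x_0,t^{\star\star})$, as it does for $F=f$. Uniqueness nevertheless holds in the closed ball $\overline U(x_0,t^\star)$, by the type of argument used in [4] for Newton's method and in [8] for Halley's.

Let $z\in\mathcal D$ be a solution with $\|z-x_n\|\le a=t^\star-t_n$. Taylor's formula at $x_n$ gives $\|z-y_n\|\le Ma^2/(2p)$. Moreover,

$$A(z-x_{n+1})=\tfrac12\big(G'(y_n)-G'(z)\big)(z-x_n)-\Big[G(z)-G(x_n)-\tfrac12\big(G'(x_n)+G'(z)\big)(z-x_n)\Big].$$

By (2.8), $p\le1$ and $4pq=K^2Q$,

$$\|z-x_{n+1}\|\le\frac1q\Big(\frac{M^2}{4p}+\frac N{12}\Big)a^3\le\frac{a^3}{Q}=t^\star-t_{n+1}.$$

By induction, $\|z-x_0\|\le t^\star$ forces $z=x^\star$.

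The first example shows that the constant $\frac13$ in (2.3) is optimal for the estimate (2.5).

**Example 2.4.** Let $c<\frac13$, and fix $K>0$ with $6c<K^2<2$. Take

$$F(x)=x+x^3-\eta,\qquad x_0=0,\qquad \mathcal D=[0,2\eta],$$

so that $M=12\eta$ and $N=6$. For small $\eta>0$ we have $M^2+cN\le K^2$ and $h<\frac12$. Condition (2.4) holds because $y_0=\eta$ and $t^\star\le2\eta$.

Here $x_1=\eta/(1+\frac32\eta^2)$ and $x^\star=\eta-\eta^3+O(\eta^5)$. Together with (2.6), this gives

$$x^\star-x_1=\tfrac12\eta^3+O(\eta^5),\qquad t^\star-t_1=\tfrac14K^2\eta^3+O(\eta^4).$$

Since $K^2<2$, the estimate (2.5) fails at $n=1$ for small $\eta$.

The second example satisfies (2.3) but not (1.2).

**Example 2.5.** Consider $F(x)=x^3-0.49$ with $x_0=1$, as in [1, Example 3.4], and take $\mathcal D=[0.66,1]$. Then $\eta=0.17$, $y_0=0.83$ and $M=N=2$. With $K=\sqrt{14/3}$ we get $h<0.37$, and (2.4) holds because $t^\star-\eta\le\eta$. So Theorem 2.1 applies.

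On any interval containing $x_0$ and $y_0$, the constants must satisfy $M\ge2$ and $N\ge2$. The first inequality in (1.2) then forces $K\ge\frac{11}3$, so $K\eta>0.62$. Hence (1.2) fails for every choice of domain.

## Conclusion

The semilocal theorem of Wu–Zhao and Argyros–Hilout for (NTM) follows from the two-term splitting (2.11), the error bound for the trapezoidal rule, and a direct computation with the quadratic majorant. With the other hypotheses unchanged, the proof needs only $M^2+N/3\le K^2$, and the constant $1/3$ cannot be lowered without losing the error estimate (2.5).
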